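\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\comp}{\operatorname{comp}}
\newcommand{\gnd}{\operatorname{gnd}}
\newcommand{\gndb}{\gnd^{\prec_B\beta}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\dec}{\mathrm{d}}
\newcommand{\sclrule}[4]{\par\medskip\noindent\textbf{#1}\quad
  $#2\;\Rightarrow\;#3$\par\nopagebreak\smallskip\noindent #4\par}

\title{A Short Proof of Non-Redundant Learning in SCL(FOL)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bromberger, Schwarz and Weidenbach proved that regular runs of the SCL calculus for first-order logic without equality learn only non-redundant clauses. We give a shorter proof: the trail at the moment of backtracking is a countermodel to the redundancy of the learned clause. The proof rests on one known invariant and does not analyse how the conflict arose or which literals were resolved. It applies to all reasonable runs, that is, runs in which no conflict is available directly after a decision. The other half of regularity, the precedence of the Conflict rule, is not needed. For the same runs we prove termination under a fixed bound on the trail literals, and refutational completeness when this bound is large enough.
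\end{abstract}

\section{Introduction}\label{sec:intro}

A first-order theorem prover derives new clauses from old ones, and it has to keep useless clauses from accumulating. Provers based on resolution or superposition do this by testing derived clauses for redundancy. The SCL calculus~\cite{FW19,BSW23} avoids generating redundant clauses in the first place. It builds a sequence of ground literals, the trail, by decisions and propagations. When the trail falsifies an instance of a clause, it guides resolution steps on the non-ground clauses. The rule Backtrack then learns the result and shortens the trail.

The central theorem of Bromberger, Schwarz and Weidenbach~\cite[Theorem~13]{BSW23} says that a clause learned in a \emph{regular} run is non-redundant with respect to the ordering induced by the trail. Their termination and completeness theorems depend on it. Regularity has two parts. The run must be \emph{reasonable}, so that no conflict is available directly after a decision, and the rule Conflict must be applied whenever it can be.

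Their proof follows the history of a conflict. It shows that the step before Conflict was a propagation, which requires an argument about earlier visits to the same trail. It then shows that the propagated literal is involved in the conflict and is resolved away. Finally, it deduces from a redundant learned clause that some conflict was available earlier and was passed over.

We look instead at the state to which Backtrack is applied. Its trail ends in a decision, and in a reasonable run such a trail falsifies no instance of a known clause (Lemma~\ref{lem:decision}). It does falsify an instance of the clause about to be learned, and it assigns a truth value to every smaller ground clause. So it satisfies all smaller instances of known clauses, and these cannot entail the new one. This proves the theorem for every reasonable run (Theorem~\ref{thm:nonred}). The same observation shows that Backtrack is never applied twice to the same trail, which leads to termination for a fixed bound (Theorem~\ref{thm:term}) and to completeness for a sufficiently large bound (Theorem~\ref{thm:complete}).

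Section~\ref{sec:related} compares the argument with earlier ones and says which ingredients are borrowed. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rules} contains the calculus and all proofs, and assumes no earlier result on SCL. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

For propositional CDCL with exhaustive propagation, non-redundancy of learned clauses is due to Weidenbach~\cite{W15}. A result in a similar spirit, by Pipatsrisawat and Darwiche~\cite{PD08}, is that asserting clauses enable new unit propagations. Non-redundant learning was carried over to first-order clauses by NRCL~\cite{AW15} and by the first version of SCL~\cite{FW19}. Bromberger, Fiori and Weidenbach~\cite{BFW20} replaced exhaustive propagation by the restriction on decisions used here.

Apart from~\cite{BSW23}, the closest work is the Isabelle/HOL formalization by Bromberger, Desharnais and Weidenbach~\cite{BDW23,AFP}, which simplifies the calculus and strengthens the statement of non-redundancy. The invariant in our Lemma~\ref{lem:decision} is theirs: it appears in~\cite{AFP}, for reasonable runs, as \texttt{no\_conflict\_after\_decide}. Their non-redundancy theorem is nevertheless about regular runs. Its proof uses a second invariant on conflicts with trail prefixes, which depends on the precedence of Conflict, and lemmas on the steps before and after Conflict. Our contribution is to apply the first invariant at Backtrack. This makes the second invariant, those lemmas, and the precedence assumption unnecessary.

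The supporting arguments are known and are included to keep the paper self-contained. Lemma~\ref{lem:sound} and Theorem~\ref{thm:correct} condense the soundness and correct termination proofs of~\cite{BSW23}. Counting up to $3^n$ and using a lexicographic measure, as in Theorem~\ref{thm:term}, follows~\cite[Lemma~23]{BFW20}, except that we count trails in place of clauses.

The recent calculus ICLF of Briefs and Weidenbach~\cite{BW26} simulates SCL and also learns non-redundant clauses. Its strategy requires both a preference for Conflict and the elimination of the rightmost trail literal from the conflict clause, so the word ``reasonable'' has a stronger meaning there. ICLF can backtrack from a trail that does not end in a decision, and we make no claim about it.

\section{Preliminaries}\label{sec:prelim}

We use the notation of~\cite{BSW23} and fix a first-order signature without equality and with at least one constant. A clause is a finite multiset of literals, $\bot$ is the empty clause, and $\comp(L)$ is the complement of $L$. We write $\gnd(\cdot)$ for the set of ground instances. A \emph{closure} $C\cdot\sigma$ consists of a clause $C$ and a substitution $\sigma$ with $C\sigma$ ground. Most general unifiers are idempotent. Hence, if $\eta$ is the mgu of some literals and $\sigma$ also unifies them, then $\eta\sigma=\sigma$.

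Let $M$ be a set or sequence of ground literals. A ground literal $L$ is \emph{true} in $M$ if $L\in M$, \emph{false} if $\comp(L)\in M$, and \emph{defined} if it is true or false. A ground clause is true in $M$ if one of its literals is true, and false if all of them are false. If $M$ is \emph{consistent}, meaning that it contains no complementary pair, then it extends to a Herbrand interpretation that preserves these truth values.

A strict total ordering $\prec$ on ground literals is extended to ground clauses as a multiset ordering. We need one property of this extension: if $H\preceq G$, then every literal of $H$ is $\preceq$ some literal of $G$.

\begin{definition}[Redundancy]
A clause $C$ is \emph{redundant} with respect to a clause set $S$ and $\prec$ if every $G\in\gnd(C)$ is entailed by $\{H\in\gnd(S)\mid H\preceq G\}$.
\end{definition}

Equivalently, as in~\cite{BSW23}, each $G$ belongs to $\gnd(S)$ or follows from strictly smaller members of $\gnd(S)$.

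The calculus has as parameters a ground literal $\beta$ and a strict total ordering $\prec_B$ on ground atoms in which every atom has finitely many predecessors. A ground literal is \emph{bounded} if its atom is $\prec_B$-smaller than that of $\beta$, and a ground clause is bounded if all its literals are. The set of bounded clauses in $\gnd(S)$ is $\gndb(S)$. The number of bounded atoms is finite and is denoted by $n$.

\section{SCL Rules and Properties}\label{sec:rules}

Fix the input clause set $N$ and the bound $\beta$. A \emph{state} is a triple $(\Gamma;U;D)$. The \emph{trail} $\Gamma$ is a sequence of ground literals, each either a decision $K^\dec$ or a propagated literal annotated with a closure. The set $U$ contains the learned clauses. The \emph{status} $D$ is $\top$ or a closure. If the clause of this closure is empty, we write $D=\bot$, and no further rule applies. A \emph{run} starts in $(\epsilon;\emptyset;\top)$. The first three rules search for a conflict.

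\sclrule{Propagate}{(\Gamma;U;\top)}{(\Gamma,L\sigma^{(C_0\lor L)\eta\cdot\sigma};U;\top)}
{if $C_0\lor C_1\lor L\in N\cup U$, its instance under $\sigma$ is ground and bounded, $C_0\sigma$ is false in $\Gamma$, $L\sigma$ is undefined in $\Gamma$, all literals of $C_1\sigma$ equal $L\sigma$, and $\eta$ is the mgu of $L$ and the literals of $C_1$.}

\sclrule{Decide}{(\Gamma;U;\top)}{(\Gamma,K^\dec;U;\top)}
{if $K$ is a bounded ground instance of a literal occurring in $N\cup U$ and is undefined in $\Gamma$.}

\sclrule{Conflict}{(\Gamma;U;\top)}{(\Gamma;U;C\cdot\sigma)}
{if $C\in N\cup U$ and $C\sigma$ is ground and false in $\Gamma$.}

\medskip\noindent
The other four rules process the conflict. In Resolve, the two closures are first renamed apart, so that $\sigma\delta$ acts as $\sigma$ on one clause and as $\delta$ on the other.

\sclrule{Skip}{(\Gamma,K;U;C\cdot\sigma)}{(\Gamma;U;C\cdot\sigma)}
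{if $\comp(K)\notin C\sigma$. Here $K$ may be a decision or a propagated literal.}

\sclrule{Factorize}{(\Gamma;U;(C\lor L\lor L')\cdot\sigma)}{(\Gamma;U;(C\lor L)\eta\cdot\sigma)}
{if $L\sigma=L'\sigma$ and $\eta=\mgu(L,L')$.}

\sclrule{Resolve}{(\Gamma;U;(C\lor L')\cdot\sigma)}{(\Gamma;U;(C\lor E)\eta\cdot\sigma\delta)}
{if $\Gamma$ ends in $L\delta^{(E\lor L)\cdot\delta}$, $L\delta=\comp(L'\sigma)$, and $\eta=\mgu(L,\comp(L'))$.}

\sclrule{Backtrack}{(\Gamma,\comp(L\sigma)^\dec;U;(C\lor L)\cdot\sigma)}{(\Gamma_0;U\cup\{C\lor L\};\top)}
{if all literals of $C\sigma$ are defined in $\Gamma$, and $\Gamma_0$ is the longest prefix of the trail in which no ground instance of $C\lor L$ is false. The clause $C\lor L$ is \emph{learned}.}

\medskip
These are the rules of~\cite{BSW23} in lighter notation. We leave $N$ and $\beta$ out of the state because they are constant, and decision levels because the trail determines them. The only condition on levels, that $C\sigma$ has a lower level than the final decision in Backtrack, says that its literals are defined in $\Gamma$. The target of Backtrack is described in~\cite{BSW23} by the shortest prefix $\Gamma_0,K$ that falsifies an instance of the learned clause, which gives the same $\Gamma_0$. As in the example runs of that paper, $K$ may be the final decision itself.

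\begin{lemma}[Soundness]\label{lem:sound}
Every state $(\Gamma;U;D)$ of a run has the following properties.
\begin{enumerate}
\item The literals of $\Gamma$ are bounded and have pairwise different atoms.
\item The annotation of a propagated literal $K$ has the form $(E\lor L)\cdot\delta$, where $L\delta=K$ and $E\delta$ is false in the part of $\Gamma$ before $K$.
\item If $D=C\cdot\sigma$, then $C\sigma$ is false in $\Gamma$.
\item $N$ entails the clauses in $U$, in the annotations, and in $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $\eta\sigma=\sigma$ for unifiers determines the effect of the rules on ground instances. The annotation created by Propagate has the instance $C_0\sigma\lor L\sigma$. Factorize deletes one of two equal literals from the ground conflict clause. Resolve replaces one occurrence of the complement of the last trail literal by $E\delta$.

Now use induction on the run. The trail changes only by passing to a prefix or by appending a bounded undefined literal. Together with the conditions of Propagate, this gives 1 and 2. Property 3 is established by Conflict. It is preserved by Factorize, by Skip because of its side condition, and by Resolve because of 2. Property 4 holds because every clause entering the state is a copy, a factor or a resolvent of clauses from $N$ or from the previous state.
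\end{proof}

\begin{definition}[Reasonable and Regular Runs]
In a state with learned clauses $U$, a set or sequence of ground literals is \emph{conflict-free} if no clause of $\gnd(N\cup U)$ is false in it. A run is \emph{reasonable} if the trail is conflict-free after each Decide step, that is, if Conflict is not applicable there. A reasonable run is \emph{regular} if it uses no other rule when Conflict is applicable.
\end{definition}

A reasonable run is \emph{maximal} if no reasonable run properly extends it, and likewise for regular runs. A maximal regular run is also a maximal reasonable run. Indeed, if Conflict applies to a state then it is a regular continuation, and otherwise every reasonable continuation is regular. All results below therefore cover regular runs.

\begin{theorem}[Correct Termination]\label{thm:correct}
If a maximal reasonable run ends in $(\Gamma;U;D)$, then either $D=\bot$ and $N$ is unsatisfiable, or $D=\top$ and the consistent trail $\Gamma$ makes all clauses of $\gndb(N)$ true.
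\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:sound} throughout. If $D=\bot$, then $N\models\bot$.

Suppose $D=C\cdot\sigma$ with $C$ non-empty. As $C\sigma$ is false in $\Gamma$, the trail has a last literal $K$. Skip does not apply, so $\comp(K)$ occurs in $C\sigma$. Resolve does not apply, so $K$ is a decision. Factorize does not apply, so $\comp(K)$ occurs only once, and the other literals of $C\sigma$ are false before $K$. Since the empty prefix falsifies no instance of $C$, Backtrack applies, a contradiction.

Suppose $D=\top$. Conflict does not apply, so $\Gamma$ is conflict-free. A clause of $\gndb(N)$ that is not true in $\Gamma$ would thus contain an undefined literal $K$. By maximality, deciding $K$ is not reasonable, so some $H\in\gnd(N\cup U)$ is false in $\Gamma,K$ but not in $\Gamma$. Then $H$ consists of one or more copies of $\comp(K)$ and of literals false in $\Gamma$. All of these are bounded, so Propagate applies, a contradiction.
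\end{proof}

The next lemma, the invariant from~\cite{AFP}, is all that non-redundancy and termination require of the strategy.

\begin{lemma}[Decision Prefixes]\label{lem:decision}
In every state of a reasonable run, every prefix of the trail that ends in a decision is conflict-free.
\end{lemma}

\begin{proof}
Such a prefix is created by Decide, and is conflict-free at that moment because the run is reasonable. It could lose this property only when $U$ grows, that is, in a Backtrack step. But if it survives that step, it is a prefix of $\Gamma_0$, in which no instance of the new clause is false.
\end{proof}

\begin{definition}[Trail Ordering]
For a trail $\Gamma=K_1,\dots,K_r$ of a run, let $\prec_\Gamma$ be any strict total ordering on ground literals that begins with
\[
K_1\prec_\Gamma\comp(K_1)\prec_\Gamma\dots\prec_\Gamma K_r\prec_\Gamma\comp(K_r)
\]
and continues with the literals undefined in $\Gamma$.
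\end{definition}

\begin{theorem}[Non-Redundant Learning]\label{thm:nonred}
Suppose that, in a reasonable run, Conflict is applied to $(\Gamma;U;\top)$ and the next Backtrack step learns $C$. Then $C$ is not redundant with respect to $N\cup U$ and $\prec_\Gamma$.
\end{theorem}

\begin{proof}
Let Backtrack be applied to $(\Gamma';U;C\cdot\sigma)$. The trail $\Gamma'$ is a prefix of $\Gamma$ and ends in a decision. By Lemma~\ref{lem:decision} it is conflict-free, and by Lemma~\ref{lem:sound} it is consistent and falsifies $C\sigma$.

Let $H\in\gnd(N\cup U)$ with $H\preceq_\Gamma C\sigma$. The literals defined in $\Gamma'$ form an initial segment of $\prec_\Gamma$. This segment contains the literals of $C\sigma$, and hence those of $H$. Since $H$ is not false in $\Gamma'$, it is true in $\Gamma'$. Thus $\Gamma'$ makes all such $H$ true and $C\sigma$ false, so they do not entail $C\sigma$.
\end{proof}

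The same trail shows that no $E\in N\cup U$ subsumes $C$. If all literals of some $E\rho$ occurred in $C$, then $E\rho\sigma$ would be false in $\Gamma'$.

\begin{example}[A Delayed Conflict]
Let $N=\{P\lor Q,\ P\lor\neg Q,\ P\lor R,\ \neg P\lor R\}$, with all atoms bounded. Decide $\neg P$, propagate $Q$, propagate $R$, and only then apply Conflict to $P\lor\neg Q$. The steps Skip, Resolve, Factorize, Skip and Backtrack now learn $P$. This run is reasonable but not regular. Its rightmost trail literal $R$ is never resolved, so the conclusion of \cite[Lemma~11]{BSW23}, on which the original proof rests, fails for it. Theorem~\ref{thm:nonred} applies, with the countermodel $\Gamma'=\neg P$.
\end{example}

\begin{theorem}[Termination]\label{thm:term}
For a fixed bound $\beta$, every reasonable run applies Backtrack at most $3^n$ times and is finite.
\end{theorem}

\begin{proof}
When Backtrack is applied, the literals of the current trail form one of the $3^n$ consistent sets of bounded literals. This set is conflict-free before the step, by Lemma~\ref{lem:decision}. It is never conflict-free again, because it falsifies an instance of the learned clause. So each set is used at most once.

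An infinite run would therefore have an infinite tail without Backtrack. After at most $n$ Propagate and Decide steps and one Conflict step, this tail uses only Skip, Resolve and Factorize. For a state $(\Gamma;U;C\cdot\sigma)$, let $m$ count the occurrences in $C\sigma$ of the complement of the last trail literal, with $m=0$ if the trail is empty. Each of the three rules decreases $(|\Gamma|,m,|C|)\in\mathbb N^3$ lexicographically. Skip shortens $\Gamma$. Resolve keeps $\Gamma$ and lowers $m$, by parts 1 and 2 of Lemma~\ref{lem:sound}. Factorize keeps $\Gamma$, does not raise $m$, and shortens $C$. Hence there is no such tail.
\end{proof}

\begin{theorem}[Refutational Completeness]\label{thm:complete}
If some unsatisfiable set $N'\subseteq\gnd(N)$ consists of bounded clauses, then every maximal reasonable run ends with status $\bot$.
\end{theorem}

\begin{proof}
The run is finite by Theorem~\ref{thm:term}. No consistent trail makes all clauses of $N'$ true, so Theorem~\ref{thm:correct} leaves only the status $\bot$.
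\end{proof}

The restriction on decisions cannot be dropped from the last three theorems, even if Conflict has precedence.

\begin{example}[An Unreasonable Run]
Let $N=\{P,\neg P\}$ with $P$ bounded. Decide $\neg P$, apply Conflict to $P$, and backtrack. This learns the input clause $P$ and returns to the empty trail. The three steps can be repeated forever, and no conflict is ever passed over.
\end{example}

A sufficient bound is in general not known in advance. For this reason~\cite{BSW23} adds a rule Grow, which, at status $\top$, empties the trail and increases $\beta$. This step trivially preserves Lemmas~\ref{lem:sound} and~\ref{lem:decision}. So Theorem~\ref{thm:nonred} also holds for reasonable runs with Grow, and the other proofs apply unchanged to each stage with a fixed bound.

\section{Conclusion}\label{sec:conclusion}

Non-redundant learning in SCL(FOL) follows from two features of Backtrack: it starts from a trail that ends in a decision, and it returns to a prefix that falsifies no instance of the learned clause. In a reasonable run, the second feature keeps all decision prefixes conflict-free, and the first makes one of them the required countermodel. A prover that checks for conflicts when it makes a decision may therefore postpone conflict detection while it propagates. It retains non-redundant learning, termination for a fixed bound, and completeness for a sufficiently large bound.

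\begin{thebibliography}{9}

\bibitem{AW15}
G.~Alagi and C.~Weidenbach.
NRCL -- A model building approach to the Bernays-Sch\"onfinkel fragment.
arXiv:1502.05501, 2015.

\bibitem{BW26}
Y.~Briefs and C.~Weidenbach.
Extending SMT solving with non-ground clause learning.
arXiv:2609.11509, 2026.

\bibitem{BDW23}
M.~Bromberger, M.~Desharnais and C.~Weidenbach.
An Isabelle/HOL formalization of the SCL(FOL) calculus.
In \emph{CADE 29}, LNAI 14132, pages 116--133. Springer, 2023.

\bibitem{BFW20}
M.~Bromberger, A.~Fiori and C.~Weidenbach.
SCL with theory constraints.
arXiv:2003.04627, 2020.

\bibitem{BSW23}
M.~Bromberger, S.~Schwarz and C.~Weidenbach.
SCL(FOL) revisited.
arXiv:2302.05954, 2023. Statements are numbered as in the version of March 2024.

\bibitem{AFP}
M.~Desharnais.
A formalization of the SCL(FOL) calculus: Simple clause learning for first-order logic.
\emph{Archive of Formal Proofs}, 2023.
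\url{https://isa-afp.org/entries/Simple_Clause_Learning.html}.

\bibitem{FW19}
A.~Fiori and C.~Weidenbach.
SCL: Clause learning from simple models.
In \emph{CADE 27}, LNAI 11716. Springer, 2019.

\bibitem{PD08}
K.~Pipatsrisawat and A.~Darwiche.
A new clause learning scheme for efficient unsatisfiability proofs.
In \emph{AAAI 2008}. AAAI Press, 2008.

\bibitem{W15}
C.~Weidenbach.
Automated reasoning building blocks.
In \emph{Correct System Design}, LNCS 9360. Springer, 2015.

\end{thebibliography}
\end{document}
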